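# On the Gain of Adaptive Encoding in the Symmetric Y-Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K\ge3$ users who exchange individual messages through a Gaussian relay, with all channel gains equal to one. The users have power $P$ and the relay has power $P_r$. A general encoder may use past received symbols, while a restricted encoder may not. We ask how much sum-capacity this freedom is worth. If $P_r\to\infty$ and $P/P_r\to\infty$, the sum-capacity with general encoders is shown to be $\log P_r+\gamma_K+o(1)$, against $\log P_r+o(1)$ with restricted encoders. The constant $\gamma_K$ is explicit. It is about $0.316$ bit for three users and tends to $1$ bit as $K$ grows. The underlying upper bound holds for all powers. For $P=P_r$, the gain is shown to be positive at high power for every $K\ge3$, to be at most $1$ bit in all cases, and to approach $1$ bit when both $K$ and $P$ grow.

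## I. Introduction

In a multi-way channel, every node both transmits and receives. A node can therefore adapt its signal to what it has heard, a possibility already present in the two-way channel [1]. When two nodes are connected through a relay, lattice codes without adaptation come within half a bit of capacity [2], [3]. Extensions in which each of several users multicasts one message were studied in [4], [5].

If each user has a separate message for each other user, the network is called a Y-channel [6]. The single-antenna case was studied by Chaaban, Sezgin and Avestimehr [7]. They distinguished the sum-capacity $C_g$ with general encoders from the sum-capacity $C_r$ with restricted encoders, and approximated both. For three users with unit gains and $P\ge P_r\ge1$, their bounds give
$$\log(1+P_r)\le C_r\le C_g\le\log(1+2P_r).$$
For $K$ users with equal powers, a gap of $2\log(K-1)$ bits was obtained in [8]. The three-user capacity region was approximated in [9]. The schemes in [7] and [8] are all restricted, so these bounds do not decide whether $C_g$ exceeds $C_r$.

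General encoders turn the downlink into a broadcast channel with feedback. With private messages, feedback increases the sum-capacity of such a channel [10], and at high power it is as good as full receiver cooperation [11], [12]. These results do not settle the question here. An efficient relay sends sums of two messages, so that each downlink bit serves two users, and a private-message scheme loses this factor of two. On the other hand, feedback cannot increase the rate of a single common message.

In this paper, we determine the gain of adaptation in the symmetric Y-channel when the power is high and the downlink is the bottleneck. For every $K\ge3$, we show that $C_g-C_r$ tends to an explicit constant $\gamma_K$ as $P_r\to\infty$ and $P/P_r\to\infty$. For three users,
$$\gamma_3=\log\frac{4(16-\sqrt{13})(\sqrt{13}-2)^{3/2}}{81}\approx0.316\text{ bit}.$$
Thus neither of the bounds on $C_g$ quoted above is asymptotically tight.

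For $P=P_r$, we show that the supremum of $C_g-C_r$ over all $K$ and $P$ is exactly one bit. For $P=P_r$ and a fixed $K$, we show that the high-power gain is positive and at most $\gamma_K$, but we do not determine its value. Unequal channel gains are not treated.

The upper bound uses an auxiliary receiver, in the spirit of [13]. It also uses a sharpened form of Talagrand's inequality [14] and an associated coupling, both taken from Bai, Wu and Özgür [15]. The lower bound follows the architecture of Shayevitz and Wigger [16], in which Marton coding is followed by a compressed update, and it uses Costa's precoding coefficient [17]. What is new is a choice of auxiliary receiver and a layered code for user pairs for which the two bounds meet.

Section II gives the model. The upper and lower bounds are derived in Sections III and IV and compared in Section V. Section VI treats restricted encoders and the gain of adaptation, and Section VII summarizes. Logarithms are to base 2 and $C(x)=\frac12\log(1+x)$. We write $x_i^n=(x_i,\dots,x_n)$ and $x^n=x_1^n$, and $\mathbf 1$ is the all-ones vector.

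## II. System Model

There are $K\ge3$ users and one relay, all full-duplex. User $j$ has a message $m_{jk}$ of rate $R_{jk}$ for each user $k\ne j$. The messages are independent and uniform. We write $\mathbf m$ for all messages, and $\mathbf m_j^{\rm out}$ and $\mathbf m_j^{\rm in}$ for those sent by and intended for user $j$.

At time $i$, the relay and user $j$ receive
$$Y_{ri}=\sum_{j=1}^KX_{ji}+Z_{ri},\qquad Y_{ji}=X_{ri}+Z_{ji},$$
where all noises are independent $\mathcal N(0,1)$. We put $\mathbf Z_i=(Z_{1i},\dots,Z_{Ki})$. The average power is at most $P$ at each user and at most $P_r$ at the relay. The symbol $X_{ri}$ is a function of $Y_r^{i-1}$. As in [7], two classes of user encoders are considered:

1. *General encoding:* $X_{ji}$ is a function of $(\mathbf m_j^{\rm out},Y_j^{i-1})$.
2. *Restricted encoding:* $X_{ji}$ is a function of $\mathbf m_j^{\rm out}$.

User $j$ estimates $\mathbf m_j^{\rm in}$ from $(Y_j^n,\mathbf m_j^{\rm out})$. The suprema of the sum-rates $R_\Sigma=\sum_{j\ne k}R_{jk}$ achievable with vanishing error probability in the two classes are $C_g$ and $C_r$.

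**Definition 1.** Let $\tau$ be the solution in $(0,1/K)$ of
$$(K+4)\tau-1=\frac{2K^2\tau^2}{K-1},\tag{1}$$
and let
$$\beta=1-2\tau,\qquad q=1+(K-4)\tau,\qquad w=\frac{2K\tau\beta}{q},$$
$$\gamma_K=\log q-\frac K2\log\beta+(K-1)\log w.\tag{2}$$

The solution exists and is unique, because the difference of the two sides of (1) is a quadratic that changes sign between $0$ and $1/K$. Clearly $\beta,q,w>0$. We will need the identities
$$1-w=\frac{2K(K-2)\tau^2}{(K-1)q},\qquad\frac{1-w}{K}+\frac w2=\frac{\beta^2}{q}.\tag{3}$$
The first follows by inserting (1) into $q(1-w)=1-(K+4)\tau+4K\tau^2$, and it shows that $w<1$. Given the first, the second reads $\frac{2(K-2)\tau^2}{K-1}+K\tau\beta=\beta^2$, which expands to (1).

## III. General Y-Channel: Upper Bound

We compare all users with one auxiliary receiver, whose output is not available to any node. Let $\sigma^2=(1-w)/K$, and define
$$A_i=\sigma^2\sum_{j=1}^KZ_{ji}+A_i'',\qquad W_i=\frac{A_i+A_i'}{\beta},\qquad V_i=X_{ri}+W_i.$$
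Here $A_i'\sim\mathcal N(0,w/2)$ and $A_i''\sim\mathcal N(0,w\sigma^2)$ are new independent variables. Then $\mathrm{Var}(A_i)=\mathrm{Cov}(A_i,Z_{ji})=\sigma^2$. Hence
$$\mathbf D_i=\mathbf Z_i-A_i\mathbf 1$$
is independent of $A_i$, and its covariance matrix $I-\sigma^2\mathbf 1\mathbf 1^T$ has determinant $w$. By (3), $\mathrm{Var}(W_i)=1/q$.

Let $\Omega=(\mathbf m,Z_r^n)$. For any code, $X_{ri}$ is a function of $(\Omega,\mathbf Z^{i-1})$. Define
$$T_i=(\Omega,\mathbf Z^{i-1},V_{i+1}^n),\qquad J_i=I(\mathbf D_i;T_i\mid A_i).$$
The quantity $J_i$ measures how much the later relay signals reveal about the noise at time $i$. The following two lemmas give the cost and the benefit of revealing it.

**Lemma 1.** *For any code, the $J_i$ are finite and*
$$\sum_{j=1}^KI(\mathbf m_j^{\rm in};V^n\mid\mathbf m_j^{\rm out})\le2nC(qP_r)-2\sum_{i=1}^nJ_i.$$

*Proof.* Each message concerns two users, and information about the noise takes up part of the capacity of the auxiliary receiver. See Appendix A. ∎

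**Lemma 2.** *For any code,*
$$\sum_{j=1}^K\Big[I(\mathbf m_j^{\rm in};Y_j^n\mid\mathbf m_j^{\rm out})-I(\mathbf m_j^{\rm in};V^n\mid\mathbf m_j^{\rm out})\Big]\le n(\gamma_K-\log q)+2\sum_{i=1}^nJ_i.$$

*Proof.* We replace $Y_j^n$ by $V^n$ one symbol at a time, and bound each change by a coupling of the two noises. See Appendix B. ∎

**Theorem 1.** *For all $K\ge3$, $P$ and $P_r$, the symmetric Y-channel satisfies*
$$C_g\le\log\Big(P_r+\frac1q\Big)+\gamma_K.$$

*Proof.* By Fano's inequality, $nR_\Sigma\le\sum_jI(\mathbf m_j^{\rm in};Y_j^n\mid\mathbf m_j^{\rm out})+o(n)$. Adding the two lemmas cancels the $J_i$ and gives $R_\Sigma\le\log(1+qP_r)-\log q+\gamma_K$. ∎

**Remark 1.** The proof uses no property of the uplink. The bound remains valid if the relay is given all messages and noiseless feedback from all users.

## IV. Lower Bound: Functional Decode and Forward with Feedback

Let $p=\{j,k\}$ range over the $\kappa=K(K-1)/2$ pairs of users. As in [5], [7], the relay decodes a modulo sum of $m_{jk}$ and $m_{kj}$ and delivers it to both users in $p$. If these sums have total rate $\rho$, then $R_\Sigma=2\rho$.

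The relay sends a common codeword on top of a layered signal. The users feed back what they receive, and the relay later sends an update that makes the layers decodable. Given the update, the noise strengthens each component at its two destinations and weakens it at the other users.

### A. The layered signal

Fix $0<\delta<\tau$ and a partition $\tau=u_0>u_1>\dots>u_L=\delta$. For $\ell=1,\dots,L$, put $v_\ell=\sqrt{u_{\ell-1}u_\ell}$ and define positive numbers $x_\ell,a_\ell,b_\ell$ by
$$\kappa x_\ell^2=\frac\tau q\Big(\frac1{u_\ell}-\frac1{u_{\ell-1}}\Big),\qquad a_\ell=x_\ell\big(1+(K-2)v_\ell\big),\qquad b_\ell=x_\ell(1-2v_\ell).$$

Let $B$ be the $K\times L\kappa$ matrix whose column $(\ell,p)$ is $Kx_\ell v_\ell(\mathbf 1_p-\frac2K\mathbf 1)$, where $\mathbf 1_p$ is the indicator vector of $p$. Entry $j$ of this column is $a_\ell-x_\ell$ if $j\in p$, and $b_\ell-x_\ell$ otherwise.

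Let $\Pi=I-\frac1K\mathbf 1\mathbf 1^T$. Since $\sum_p\mathbf 1_p\mathbf 1_p^T=(K-2)I+\mathbf 1\mathbf 1^T$ and $\kappa\sum_\ell x_\ell^2v_\ell^2=\tau(\tau-\delta)/q$, the first identity in (3) gives
$$BB^T=(1-w_\delta)\Pi,\qquad w_\delta=w+(1-w)\delta/\tau.\tag{4}$$

Fix $\Lambda>1$ and take independent vectors $\mathbf S\sim\mathcal N(0,\Lambda I_{L\kappa})$, $\mathbf Z\sim\mathcal N(0,I_K)$ and $\mathbf G\sim\mathcal N(0,I-B^TB)$. Define
$$X=\sum_{\ell,p}x_\ell S_{\ell p},\qquad Y_j=X+Z_j,\qquad\boldsymbol\xi=B^T\mathbf Z+\mathbf G,\qquad\mathbf F=\mathbf S-\boldsymbol\xi.$$
The vector $\mathbf F$ is the update. Since $B^T\mathbf 1=0$, it equals $\mathbf S-B^T\mathbf Y-\mathbf G$.

The vector $\boldsymbol\xi$ is standard normal and is independent of $\mathbf Z'=\mathbf Z-B\boldsymbol\xi$. We have
$$Y_j=\sum_{\ell,p}x_\ell F_{\ell p}+\Xi_{jL},\qquad\Xi_{j\ell}=Z_j'+\sum_{k\le\ell}\Big(a_k\sum_{p\ni j}\xi_{kp}+b_k\sum_{p\not\ni j}\xi_{kp}\Big).\tag{5}$$
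The variance of $\Xi_{j\ell}$ does not depend on $j$, and we denote it by $N_\ell$.

The two users in a pair see different interference from the layers above $\ell$. The following precoder removes this difference. For $\mathbf s\in\mathbb R^{L\kappa}$, define linear forms recursively by $\Theta_L=0$ and
$$U_{\ell p}(\mathbf s)=s_{\ell p}+\frac{a_\ell}{N_\ell}\Theta_\ell(\mathbf s),$$
$$\Theta_{\ell-1}(\mathbf s)=\Big(1-(K-1)(a_\ell-b_\ell)\frac{a_\ell}{N_\ell}\Big)\Theta_\ell(\mathbf s)+b_\ell\sum_ps_{\ell p}.$$
Each user belongs to $K-1$ pairs, so downward induction on $\ell$ gives
$$\Xi_{jL}=\Xi_{j\ell}+\Theta_\ell(\boldsymbol\xi)+\sum_{k>\ell}(a_k-b_k)\sum_{p\ni j}U_{kp}(\boldsymbol\xi).\tag{6}$$
Thus, after removing its own upper components, every user faces the same interference $\Theta_\ell(\boldsymbol\xi)$.

Write $U_{\ell p}=U_{\ell p}(\mathbf S)$, and order the indices $(\ell,p)$ by decreasing $\ell$, breaking ties arbitrarily. The map $\mathbf S\mapsto\mathbf U$ is triangular with unit diagonal, so $X$ is a function of $\mathbf U$. Let $\mathbf U_{\prec\ell p}$ denote the components preceding $(\ell,p)$, and let $\mathbf U^{(j)}_{>\ell}=(U_{kp}:k>\ell,\ p\ni j)$.

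**Lemma 3.** *For every $\epsilon>0$, one can choose $\delta$, the partition, $\Lambda$, and positive numbers $r_1,\dots,r_L,H,P_0$ such that*
$$r_\ell<I(U_{\ell p};Y_j,\mathbf F,\mathbf U^{(j)}_{>\ell})-I(U_{\ell p};\mathbf U_{\prec\ell p})\quad\text{for all }\ell,\ p,\ j\in p,\tag{7}$$
$$H>I(\mathbf F;\mathbf U,\mathbf Y)-I(\mathbf F;Y_j)\quad\text{for all }j,\qquad P_0>\mathbb E[X^2],\tag{8}$$
$$2\Big(\kappa\sum_\ell r_\ell-H-C(P_0)\Big)>\gamma_K-\epsilon.\tag{9}$$
*Moreover, (7) and (8) also hold for finite-valued versions of these variables, in which $X$ is a function of $\mathbf U$, $Y_j$ is a quantization of $X+Z_j$, and $\mathbf F$ is a randomized function of $(\mathbf U,\mathbf Y)$.*

*Proof.* See Appendix C. ∎

In the rest of this section we use the finite-valued variables. Let $R_f$ be the logarithm of the alphabet size of $\mathbf Y$. We assume $C(P_r)>C(P_0)+H$.

### B. Codebook generation

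Transmission takes place in blocks of length $n$, with independent codebooks in each block.

- For each $(\ell,p)$, draw i.i.d. codewords $U_{\ell p}^n$ and arrange them in $2^{nr_\ell}$ bins. Each bin has rate slightly above $I(U_{\ell p};\mathbf U_{\prec\ell p})$.
- Draw i.i.d. update codewords $\mathbf F^n$ at a rate slightly above $I(\mathbf F;\mathbf U,\mathbf Y)$. Give each an independent uniform label of rate $H$.
- Draw a common codebook uniformly on the sphere of power $P_r-P_0$, at a rate slightly below $C(P_r)-C(P_0)$.

### C. Encoding at the sources

In block $t$, the users send the messages that the relay will forward in block $t+1$. They also send their quantized observations $Y_j^n$ from block $t-1$. These two tasks share the uplink by time division.

For the messages, the pairs take turns. Each user is active for a fraction $2/K$ of the time and uses power $KP/2$. With two senders of power $P'$, lattice codes deliver the modulo sum at any rate below $\frac12\log(\frac12+P')$ [2], [18]. For the observations, the users take turns with power $KP$, which gives the larger rate $C(KP)$. Hence the uplink succeeds if
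$$\rho+R_f<\frac12\log\frac{1+KP}{2}.\tag{10}$$

### D. Processing at the relay

A part of rate $r_\ell$ of the sum for pair $p$ selects a bin in codebook $(\ell,p)$. Going through the indices in order, the relay picks the first codeword in each selected bin that is jointly typical with the earlier choices. These codewords determine $X^n$.

Once it has decoded the feedback for this block, the relay picks the first $\mathbf F^n$ that is jointly typical with $(\mathbf U^n,\mathbf Y^n)$. Both searches succeed with high probability, by the covering lemma and the conditional typicality lemma [19].

The relay transmits $X^n$ plus a common codeword. The common codeword of block $t$ carries the label of the update for block $t-2$. Its remaining rate carries further modulo sums, shared equally among the pairs. If a search fails or the block energy would exceed $nP_r$, the relay sends zero. This has vanishing probability.

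### E. Decoding at the destinations

User $j$ first decodes the common codeword by minimum distance. For a random spherical code of power $P'$, this works at all rates below $C(P'/N')$, provided the noise is independent of the codebook and has empirical power at most $N'$ with high probability [20]. Indeed, by rotational invariance only the norm of the noise matters. Here the resulting rate is $C\big(\frac{P_r-P_0}{1+P_0}\big)=C(P_r)-C(P_0)$. The user subtracts the common codeword and quantizes the remainder to obtain $Y_j^n$.

Two blocks later, the user finds the $\mathbf F^n$ that has the announced label and is jointly typical with $Y_j^n$. Then, for $\ell=L,\dots,1$ and each $p\ni j$, it finds the codeword $U_{\ell p}^n$ that is jointly typical with $Y_j^n$, $\mathbf F^n$ and its own codewords from the higher layers.

The selected codewords pass these tests with high probability. Now consider a codeword that was not selected. Deleting it from its codebook changes none of the selections, and the selections made without it are independent of it. The usual packing bound [19] therefore applies to this codeword. By (7), (8) and the union bound, the error probability vanishes.

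The loss in the first and last blocks is negligible when the number of blocks is large. The downlink thus supports any
$$\rho<C(P_r)-C(P_0)-H+\kappa\sum_\ell r_\ell.\tag{11}$$
We obtain the following theorem.

**Theorem 2.** *For every $K\ge3$ and $\epsilon>0$ there are constants $P^*$ and $R^*$, depending only on $K$ and $\epsilon$, with the following property. If $P_r\ge P^*$, $0\le\theta\le1$ and*
$$\theta R^*\le\log\frac{1+KP}{2+2P_r},\tag{12}$$
*then the symmetric Y-channel satisfies $C_g\ge\log(1+P_r)+\theta(\gamma_K-\epsilon)$.*

*Proof.* Choose $P^*$ with $C(P^*)>C(P_0)+H$, and let $R^*=\gamma_K+2R_f$. Use the above downlink scheme in a fraction $\theta$ of each block. In the rest, send only a common codeword at full power.

By (9) and (11), the downlink supports any $\rho$ with $2\rho<2C(P_r)+\theta(\gamma_K-\epsilon)$. The feedback rate is now $\theta R_f$. By (12), every such $\rho$ satisfies (10) with $\theta R_f$ in place of $R_f$. ∎

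## V. Closing the Gap between the Upper and Lower Bounds

The feedback rate in Theorem 2 does not grow with the power. The bounds therefore meet whenever $P/P_r$ tends to infinity along with $P_r$, however slowly.

**Theorem 3.** *Fix $K\ge3$. If $P_r\to\infty$ and $P/P_r\to\infty$, then the sum-capacity of the general symmetric Y-channel is*
$$C_g=\log P_r+\gamma_K+o(1).$$
*The sequence $\gamma_K$ is positive and nondecreasing, and its limit is $1$.*

*Proof.* For each $\epsilon>0$, Theorem 2 eventually applies with $\theta=1$. Together with Theorem 1, this proves the expansion.

An additional user can stay silent, so $C_g$ is nondecreasing in $K$. Hence so is $\gamma_K$, and $\gamma_3>0$ by direct evaluation.

Finally, the right side of (1) is at most $2/(K-1)$, so $K\tau\to1$ as $K\to\infty$. Then $q\to2$ and $-\frac K2\ln\beta\to1$, while $(K-1)\ln w\to-1$ by (3). Thus $\gamma_K\to\log2=1$. ∎

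For $K=3$ we have $\tau=(7-\sqrt{13})/18$ and $w=(\sqrt{13}-1)/3$, which gives the expression in Section I. Some values are listed below.

| $K$ | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\gamma_K$ (bits) | 0.316 | 0.477 | 0.577 | 0.785 | 0.978 |

## VI. Comparison with the Restricted Y-Channel

The restricted sum-capacity is easy to find in the cases that we need. The achievability uses only the standard decode-and-forward ideas of [5], [7].

**Lemma 4.** *If $KP\ge2P_r+\min\{1,P_r^2\}$, then $C_r=\log(1+P_r)$. This includes all cases with $P\ge P_r$.*

*Proof.* With restricted encoders, $X_r^n$ is a function of $\Omega$. Hence $(\mathbf m,Y_j^n)$ has the same law for every $j$. By Fano's inequality and inequality (13) of Appendix A, with $Y_1^n$ in place of $V^n$,
$$nR_\Sigma\le2I(\mathbf m;Y_1^n)+o(n)\le2nC(P_r)+o(n).$$

For achievability, the relay broadcasts the modulo sums in a common codeword of rate close to $C(P_r)$. If $KP\ge2P_r+1$, it obtains these sums by lattice coding as in (10). If $KP\ge2P_r+P_r^2$, then $C(KP)\ge2C(P_r)$, and it can decode all messages and form the sums itself. ∎

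Hence $C_g-C_r\to\gamma_K$ in the setting of Theorem 3. We now turn to equal powers.

**Theorem 4.** *For the symmetric Y-channel with $P=P_r$:*

1. *For each $K\ge3$,*
$$0<\liminf_{P\to\infty}(C_g-C_r)\le\limsup_{P\to\infty}(C_g-C_r)\le\gamma_K.$$
2. *For all $K\ge3$ and $P>0$, we have $C_g-C_r\le1$.*
3. *If $K\to\infty$ and $P\to\infty$, at any relative speed, then $C_g-C_r\to1$.*

*Proof.* Theorem 1 and Lemma 4 give
$$C_g-C_r\le\gamma_K+\log\frac{P+1/q}{P+1},$$
which proves the upper bound in part 1. For $K\ge4$ we have $q\ge1$, so the right side is at most $\gamma_K\le1$. For $K=3$ it is at most $\gamma_3-\log q<0.62$. This proves part 2.

As $P\to\infty$, the right side of (12) tends to $\log(K/2)>0$. Thus Theorem 2 applies with $\epsilon=\gamma_K/2$ and some fixed $\theta>0$. This completes part 1.

For part 3, fix $\epsilon>0$ and choose $K_0$ with $\gamma_{K_0}>1-\epsilon$. Let $P^*$ and $R^*$ be the constants of Theorem 2 for $K_0$ and $\epsilon$. Form $g=\lfloor K/K_0\rfloor$ disjoint groups of $K_0$ users and serve them in turn. An active user can then transmit with power $gP$.

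For $P\ge1$, the right side of (12) for the active group is at least $\log(K_0g/4)$. This exceeds $R^*$ when $K$ is large. Hence $C_g-C_r\ge1-2\epsilon$ for all large $K$ and all $P\ge\max\{1,P^*\}$. ∎

## VII. Summary

We compared general and restricted encoding in the symmetric Gaussian Y-channel. When $P_r$ and $P/P_r$ grow, adaptation adds exactly $\gamma_K$ bits to the sum-capacity, which is about $0.316$ bit for three users. With equal powers, the supremum of the gain over all numbers of users and all powers is one bit. At high power, this is the gain from doubling the power of the restricted channel. The exact high-power gain for equal powers and a fixed number of users remains open.

## Appendix A: Proof of Lemma 1

For $p=\{j,k\}$, let $m_p=(m_{jk},m_{kj})$, and fix an order on the pairs. Since the $m_p$ are independent,
$$I(\mathbf m_j^{\rm in};V^n\mid\mathbf m_j^{\rm out})\le I\big((m_p)_{p\ni j};V^n\big)\le\sum_{p\ni j}I\big(m_p;V^n\mid(m_{p'})_{p'<p}\big).$$
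Each pair contains two users. Summing over $j$ therefore gives
$$\sum_jI(\mathbf m_j^{\rm in};V^n\mid\mathbf m_j^{\rm out})\le2I(\mathbf m;V^n).\tag{13}$$

Next, $I(\mathbf m;V^n)\le h(V^n)-h(V^n\mid\Omega)$. Since $W_i$ is independent of $X_{ri}$,
$$h(V^n)\le\frac n2\log\big(2\pi e(P_r+1/q)\big).$$
For the conditional entropy,
$$\begin{aligned}
h(V^n\mid\Omega)&=\sum_i\big[h(V_i\mid T_i)+I(V_i;\mathbf Z^{i-1}\mid\Omega,V_{i+1}^n)\big]\\
&\overset{(a)}{=}\sum_i\big[h(V_i\mid T_i)+I(\mathbf Z_i;V_{i+1}^n\mid\Omega,\mathbf Z^{i-1})\big]\\
&\overset{(b)}{=}\sum_i\big[h(W_i\mid T_i)+I(\mathbf Z_i;T_i)\big]\\
&\overset{(c)}{=}\sum_i\big[h(W_i)-I(W_i;T_i)+I(A_i;T_i)+J_i\big]\\
&\overset{(d)}{\ge}\frac n2\log\frac{2\pi e}{q}+\sum_iJ_i,
\end{aligned}$$
where

- $(a)$ is the Csiszár sum identity [19];
- $(b)$ holds since $X_{ri}$ is a function of $T_i$, and $\mathbf Z_i$ is independent of $(\Omega,\mathbf Z^{i-1})$;
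- $(c)$ holds since $A_i''$ is independent of $(\mathbf Z_i,T_i)$, so that $I(\mathbf Z_i;T_i)=I(A_i,\mathbf D_i;T_i)$;
- $(d)$ follows from the Markov chain $T_i\to A_i\to W_i$.

The entropies above are finite, because $V_i$ has finite variance and contains the independent noise $A_i'/\beta$. Hence the $J_i$ are finite too. We obtain $I(\mathbf m;V^n)\le nC(qP_r)-\sum_iJ_i$, and (13) completes the proof.

## Appendix B: Proof of Lemma 2

We use the following form of [15, Theorem 2.1]. Let $D$ be a real random variable with a density and finite variance. Let $G=\Phi^{-1}(F_D(D))$, where $F_D$ and $\Phi$ are the distribution functions of $D$ and of $\mathcal N(0,1)$. This monotone coupling is optimal for quadratic cost, and
$$\mathbb E[DG]\ge2^{h(D)}/\sqrt{2\pi e}.\tag{14}$$

Put $Q_{ji}=(\mathbf m_j^{\rm out},Y_j^{i-1},V_{i+1}^n)$ and
$$\Delta_{ji}=I(\mathbf m_j^{\rm in};Y_{ji}\mid Q_{ji})-I(\mathbf m_j^{\rm in};V_i\mid Q_{ji}).$$
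This is the increment of $I(\mathbf m_j^{\rm in};Y_j^i,V_{i+1}^n\mid\mathbf m_j^{\rm out})$ from $i-1$ to $i$. The left side of Lemma 2 is therefore $\sum_{i,j}\Delta_{ji}$.

Fix $i$ and drop it from the notation. It suffices to prove
$$\sum_j\Delta_j\le2J-\frac K2\log\beta+(K-1)\log w.\tag{15}$$
Note that $\mathbf m_j^{\rm in}$, $Q_j$ and $X_r$ are all functions of $T$.

Fix $j$. Since $J$ is finite, $D_j$ has a conditional density given $(A,T)$, with finite conditional entropy. Define $z_j>0$ by
$$h(D_j\mid A,T)=\tfrac12\log(2\pi e\,wz_j^2).$$
Let $G=\Phi^{-1}(F_{D_j\mid A,T}(D_j))$. Then $G$ is standard normal and independent of $(A,T)$. Given $(A,T)$, the variables $G$ and $D_j$ determine each other almost surely. Applying (14) conditionally and then using Jensen's inequality gives
$$\mathbb E[D_jG]\ge z_j\sqrt w.$$

With a new independent $G'\sim\mathcal N(0,1)$, set
$$\tilde A=\frac{\sqrt w}{2}(G+G'),\qquad\tilde W=\frac{A+\tilde A}{\beta}.$$
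The variable $\tilde A$ is $\mathcal N(0,w/2)$ and independent of $(A,T)$. Thus $(T,\tilde W)$ has the same law as $(T,W)$, and we may replace $V$ by $X_r+\tilde W$ in $\Delta_j$. Consequently,
$$\begin{aligned}
\Delta_j&\le I(\mathbf m_j^{\rm in};Z_j-\tilde W\mid Q_j,X_r+\tilde W)\\
&\le h(Z_j-\tilde W)-h(D_j\mid A,T,\tilde A).
\end{aligned}\tag{16}$$
The second step holds since $(A,T,\tilde A)$ determines $\mathbf m_j^{\rm in}$, $Q_j$, $X_r$ and $\tilde W$.

We evaluate the two terms in (16). Since $I(D_j;\tilde A\mid A,T)=I(G;\tilde A)=\frac12$,
$$h(D_j\mid A,T,\tilde A)=\tfrac12\log\big(2\pi e\,wz_j^2/2\big).$$
For the first term, we bound the second moment:
$$\begin{aligned}
\mathbb E[(Z_j-\tilde W)^2]&\le1+\frac1q-\frac{2\sigma^2+wz_j}{\beta}\\
&\overset{(a)}{=}1+\frac{1-2\beta}{q}+\frac{w(1-z_j)}{\beta}\\
&\overset{(b)}{=}\frac{w}{2\beta}(3-2z_j),
\end{aligned}$$
where $(a)$ uses the second identity in (3), and $(b)$ uses $q+1-2\beta=K\tau$.

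The Gaussian law maximizes entropy for a given second moment. Also, $z^2(3-2z)\le1$ for $z>0$. Hence (16) gives
$$\Delta_j\le\frac12\log\frac{3-2z_j}{\beta z_j^2}\le-\frac12\log\beta-\log z_j^2.\tag{17}$$

Finally, $\mathbf D$ is independent of $A$ and its covariance has determinant $w$. Thus
$$2J\ge2h(\mathbf D)-2\sum_jh(D_j\mid A,T)=-(K-1)\log w-\sum_j\log z_j^2.$$
Summing (17) over $j$ and inserting this inequality proves (15).

## Appendix C: Proof of Lemma 3

*Rates of the layers.* By the triangular structure of the precoder,
$$h(U_{\ell p}\mid\mathbf U_{\prec\ell p})=\tfrac12\log(2\pi e\Lambda).$$
By linearity, $U_{kp}=U_{kp}(\mathbf F)+U_{kp}(\boldsymbol\xi)$. Hence, by (5) and (6), the triple $(Y_j,\mathbf F,\mathbf U^{(j)}_{>\ell})$ determines $\Xi_{j\ell}+\Theta_\ell(\boldsymbol\xi)$. It therefore determines the estimate
$$U_{\ell p}(\mathbf F)+\frac{a_\ell}{N_\ell}\big(\Xi_{j\ell}+\Theta_\ell(\boldsymbol\xi)\big)$$
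of $U_{\ell p}$. The error is $\xi_{\ell p}-\frac{a_\ell}{N_\ell}\Xi_{j\ell}$, which has variance $1-a_\ell^2/N_\ell$ for $j\in p$. So the right side of (7) is at least
$$\frac12\log\Lambda-\frac12\log\Big(1-\frac{a_\ell^2}{N_\ell}\Big)\ge\frac12\log\Lambda+\frac{a_\ell^2}{2N_\ell}\log e>0.$$

*Rate of the update.* By (4), $\det(I-B^TB)=w_\delta^{K-1}$. Thus
$$I(\mathbf F;\mathbf U,\mathbf Y)=h(\mathbf F)-h(\mathbf G)=\frac{L\kappa}2\log(1+\Lambda)-\frac{K-1}2\log w_\delta.$$
By (5), $h(Y_j\mid\mathbf F)\le h(\Xi_{jL})$, so
$$I(\mathbf F;Y_j)\ge C(\mathbb E[X^2])-\tfrac12\log N_L.$$

Choose $r_\ell$, $H$ and $P_0$ close to the resulting limits, and take $\Lambda$ large. Then the left side of (9) can be made larger than any number below
$$\Gamma=(\log e)\sum_{\ell=1}^L\frac{\kappa a_\ell^2}{N_\ell}-\log N_L+(K-1)\log w_\delta.\tag{18}$$

*Evaluation of $\Gamma$.* Define
$$N(u)=\frac{\tau(1-2u)(1+(K-2)u)}{qu}=\frac\tau q\Big(\frac1u+K-4-2(K-2)u\Big).$$
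By (5),
$$\begin{aligned}
N_\ell-N_{\ell-1}&=(K-1)a_\ell^2+(\kappa-K+1)b_\ell^2\\
&=\kappa x_\ell^2\big(1+2(K-2)v_\ell^2\big)=N(u_\ell)-N(u_{\ell-1}).
\end{aligned}$$
By (4), $N_0=1-\frac{K-1}K(1-w_\delta)$, and by (3), $N(\tau)=1-\frac{K-1}K(1-w)$. Hence
$$N_\ell=N(u_\ell)+\eta,\qquad\eta=\tfrac{K-1}K(w_\delta-w)=O(\delta).$$

As the mesh of the partition tends to zero, the sum in (18) tends to
$$\int_\delta^\tau f(u)\,\frac{N(u)}{N(u)+\eta}\,du,\qquad f(u)=\frac{\tau(1+(K-2)u)^2}{qu^2N(u)}=\frac1u+\frac K{1-2u}.$$
The ratio $f/N$ is bounded on $(0,\tau]$, so dropping $\eta$ changes the integral by $O(\delta)$. As $\delta\to0$, the integral is therefore
$$\ln\frac\tau\delta-\frac K2\ln\beta+o(1).$$
Moreover, $\ln N_L=\ln\frac{\tau}{q\delta}+o(1)$ and $w_\delta\to w$. Thus $\Gamma$ tends to
$$\log q-\frac K2\log\beta+(K-1)\log w=\gamma_K.$$
Choosing first $\delta$, then the partition, and then $\Lambda$ proves (7)–(9).

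*Finite alphabets.* Let $[\cdot]$ denote coordinatewise rounding toward zero on a finite grid, whose step tends to zero and whose range tends to infinity. Put $\hat{\mathbf U}=[\mathbf U]$. Obtain $\hat{\mathbf S}$ and $\hat X$ from $\hat{\mathbf U}$ by the linear maps that give $\mathbf S$ and $X$ from $\mathbf U$. Let
$$\hat Y_j=[\hat X+Z_j],\qquad\mathbf F'=\hat{\mathbf S}-B^T\hat{\mathbf Y}-\mathbf G,\qquad\hat{\mathbf F}=[\mathbf F'].$$
All these variables converge in mean square to their Gaussian counterparts. In particular, $\mathbb E[\hat X^2]\to\mathbb E[X^2]$. The four mutual informations in (7) and (8) are controlled as follows.

- The first term in (7) and the term $I(\mathbf F;Y_j)$ in (8) are lower semicontinuous under weak convergence.
- The second term in (7) cannot increase under quantization, by data processing.
- We have $I(\hat{\mathbf F};\hat{\mathbf U},\hat{\mathbf Y})\le h(\mathbf F')-h(\mathbf G)$. The Gaussian maximum-entropy bound on $h(\mathbf F')$ converges to $h(\mathbf F)$.

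Since the inequalities in (7) and (8) are strict, they remain valid for a sufficiently fine and wide grid. This completes the proof.
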